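# On the Location of the Limit of von Neumann's Alternating Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two intersecting closed convex sets in a Hilbert space, von Neumann's algorithm assigns a weak limit to every starting point. This limit map is a nonexpansive retraction onto the intersection, so it moves no point by more than twice its distance to the intersection. We determine how far these statements can be improved. In infinite dimensions, every nonexpansive retraction can be approximated, uniformly on compact sets, by limit maps of linearly regular pairs. In dimension at least three, the best replacement for the constant 2, over pairs that are linearly regular with rate $\kappa$, is $2-(\pi^2+o(1))/\ln\kappa$ as $\kappa\to\infty$. In the plane, the best constant over all pairs is $2/\sqrt3$. We also treat averaged projections onto half-spaces.

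**Mathematics Subject Classifications (2020):** Primary 47H09, 47J26; secondary 41A65, 52A41, 90C25.

**Key words:** Alternating projections, nonexpansive retraction, Fejér monotonicity, linear regularity, nearest point, steepest descent, moment problem.

## 1. Introduction and Notation

Let $A$, $B$ be closed convex subsets of a real Hilbert space $X$ with $C:=A\cap B\neq\emptyset$. The *alternating von Neumann sequence* with starting point $x$ is
$$x_0:=x,\qquad x_{2n+1}:=P_Ax_{2n},\qquad x_{2n+2}:=P_Bx_{2n+1}.$$
Here $P_S$ is the nearest point map of a closed convex set $S$. Recall that, for all $s\in S$,
$$\langle x-P_Sx,\,s-P_Sx\rangle\le0,\quad\text{hence}\quad \|x-P_Sx\|^2+\|P_Sx-s\|^2\le\|x-s\|^2. \tag{1.1}$$
Following Bauschke and Borwein [2], we call $(A,B)$ *linearly regular with rate $\kappa$* if
$$d(x,C)\le\kappa\max\{d(x,A),d(x,B)\}\quad\text{for all }x\in X.$$
A *nonexpansive retraction* is a 1-Lipschitz map $R:X\to X$ with $R\circ R=R$. Its range is closed and convex.

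FACTS 1.1.

(i) (Bregman [7]) The sequence $(x_n)$ converges weakly to a point $Lx\in C$. We call $L$ the *limit map* of $(A,B)$.

(ii) ([2, Corollary 3.14]) If $(A,B)$ is linearly regular, the convergence is in norm, and linear.

(iii) $L$ is a nonexpansive retraction onto $C$, and $\|Lx-c\|\le\|x_{n+1}-c\|\le\|x_n-c\|$ for $c\in C$.

(iv) (cf. [10] and [2, Theorem 3.3(iv)]) $\|x_n-Lx\|\le2\,d(x_n,C)$ for every $n\geq0$.

Item (iii) follows from the nonexpansivity of projections and the weak lower semicontinuity of the norm. It gives (iv) on taking $c=P_Cx_n$.

Von Neumann's theorem for subspaces [14] has two parts: the convergence is in norm, and $L=P_C$. Bauschke and Borwein [2] developed regularity conditions that preserve the first part for convex sets. Hundal [12] showed that some condition is needed; see [5] for recent, simpler examples. In the examples of [5, 12] the intersection is one point, so the location of the limit is not at issue.

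For the second part, [2] notes that $L\ne P_C$ already for a disc and a line, and provides the estimate (iv). The case of a line and a square is examined in [3]. We know of no earlier determination of the best constant in (iv), or of the class of limit maps. We prove the following.

- If $\dim X=\infty$, the closure of the set of limit maps, for uniform convergence on compact sets, is exactly the set of nonexpansive retractions. Linearly regular pairs suffice. The intersection can be prescribed if its closed affine hull has infinite codimension.
- If $\dim X\ge3$, the constant 2 in (iv) is optimal. For pairs that are linearly regular with rate $\kappa$, the optimal constant is $2-\pi^2/\ln\kappa+O((\ln\kappa)^{-3/2})$.
- If $\dim X=2$, then $L=P_CP_A$ and the optimal constant is $2/\sqrt3$.

Section 2 settles the planar case. Section 3 relates von Neumann sequences to descent curves of convex functions, and Section 4 finds the dependence on $\kappa$. The approximation theorem, our main result, is in Section 5. Section 6 carries the examples over to averaged projections and to the moment problem.

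Several ingredients have precedents. A positively homogeneous convex function whose descent curve turns with little loss of norm is the building block of Baillon's example [1]. The link between projections and proximal steps is exploited in [4], and the error estimate of Section 3 is of the kind proved in [13]. Path lengths of order $\sqrt{\ln\kappa}$ occur in [11] for quadratic functions with condition number $\kappa$. Convexifying nested sets by an exponential is classical [9], and a single smooth, strongly self-contracted curve is realized as a gradient curve in [8]. Extra dimensions are used in [6] to turn a contraction of a finite set into a continuous motion. The new task in Section 5 is to make *one* convex function move all the points.

We write $t^+:=\max\{t,0\}$, $\partial g$ for the subdifferential and $\operatorname{epi}g$ for the epigraph. Continuous affine functions on a Hilbert space $Y$ carry the norm topology of $Y\times\mathbb R$.

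## 2. The Euclidean Plane

THEOREM 2.1. *If $X=\mathbb R^2$, then $L=P_CP_A$. In particular, $Lx=P_Cx$ for $x\in A$.*

*Proof.* If $x_2\in C$, then $Lx=x_2=P_Bx_1=P_Cx_1$. So assume $x_2\notin C$. For $k\ge2$ put
$$n_k:=x_{k-1}-x_k,\qquad H_k:=\{y:\langle n_k,y-x_k\rangle\le0\}.$$
By (1.1), $H_k$ contains $C$ and every $x_j$, $j\ge1$, with $j-k$ even. From $x_{k-1}\in H_{k+1}$ we get $\langle n_k,n_{k+1}\rangle\le-\|n_{k+1}\|^2$. Thus $x_k\notin C$ implies $x_{k+1}\notin H_k$. By induction, no $x_k$ lies in $C$ and no $n_k$ vanishes.

Fix $k\ge2$. Choose Cartesian coordinates $(\xi,\eta)$ in which $x_k=0$ and $n_k$ is a positive multiple of $(0,1)$. Write $x_{k+1}=(a,b)$. Then $b>0$ and
$$H_k\cap H_{k+1}=\{\eta\le0,\ a\xi+b\eta\ge a^2+b^2\}.$$
This set is nonempty, so $a\ne0$, and after a reflection $a>0$. Its vertex is $w_k=((a^2+b^2)/a,0)$, and all its points have $\xi\ge(a^2+b^2)/a$. Hence $\|w_k-x_k\|\le\|Lx-x_k\|$, which shows that $w_k\to Lx$.

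Write $x_{k+2}=(p,q)$. Since $x_{k+2}\in H_k$ and $x_k\in H_{k+2}$,
$$q\le0,\qquad p(p-a)+q(q-b)\le0.$$
Therefore $0\le p\le a$. Also $(p,q)\ne0$, because distances to points of $C$ decrease strictly by (1.1). Consequently
$$(a-p)\,n_{k+1}+a\,n_{k+2}=(0,\,bp-aq)$$
is a positive multiple of $n_k$.

By induction, $n_j$ is a nonnegative combination of $n_k$ and $n_{k+1}$ whenever $2\le j\le k$. So $\langle n_j,c-w_k\rangle\le0$ for $c\in C$. Let $k\to\infty$ and then sum over $j\ge2$. The result is $\langle x_1-Lx,c-Lx\rangle\le0$, which says that $Lx=P_Cx_1$. □

COROLLARY 2.2. *If $X=\mathbb R^2$, then $\|x-Lx\|\le\frac2{\sqrt3}\,d(x,C)$, and equality can occur with $x\notin C$.*

*Proof.* We may assume $P_Cx=0$ and $\|x\|=1$. Put $t:=\|x_1\|$. By (1.1) and Theorem 2.1, $\langle x,x_1\rangle\ge t^2$ and $\|Lx-x_1/2\|\le t/2$. Hence
$$\|x-Lx\|\le\sqrt{1-\tfrac34t^2}+\tfrac t2\le\tfrac2{\sqrt3},$$
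by the Cauchy–Schwarz inequality.

For equality, take $x=(9,0)$, $a=(3,3\sqrt2)$, $b=(-1,2\sqrt2)$, $A=\operatorname{conv}\{0,a,b\}$ and $B=C=[0,b]$. Then $P_Ax=a$, $P_Ba=b$, $P_Cx=0$ and $\|x-b\|^2=108=\frac43\cdot81$. □

## 3. Descent Curves and Epigraphs

In this section $Y$ is a Hilbert space and $g:Y\to[0,\infty)$ is convex and Lipschitz.

DEFINITION 3.1. A *descent curve* of $g$ is a Lipschitz map $y:[0,T]\to Y$ with $-y'(\tau)\in\partial g(y(\tau))$ for almost every $\tau$.

After a linear change of time, $y$ is also a descent curve of any positive multiple of $g$.

LEMMA 3.2. *Let $y$ be a descent curve of $g$, let $\rho$ be integrable, and let $z:[0,T]\to Y$ be Lipschitz with $z(0)=y(0)$. Suppose that, for almost every $\tau$,*
$$\langle z'(\tau),z(\tau)-v\rangle\le g(v)-g(z(\tau))+\rho(\tau)\quad\text{for all }v\in Y. \tag{3.1}$$
*Then $\|z(T)-y(T)\|^2\le2\int_0^T\rho$.*

*Proof.* Take $v=y(\tau)$ and add the inequality $\langle y',y-z\rangle\le g(z)-g(y)$. This gives $\frac{d}{d\tau}\|z-y\|^2\le2\rho$ almost everywhere. □

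PROPOSITION 3.3. *Suppose $C:=g^{-1}(0)$ is nonempty and $g\ge\mu\,d(\cdot,C)$, where $0<\mu\le1$. In $X:=Y\times\mathbb R$ let $A:=Y\times\{0\}$, identified with $Y$, and $B:=\operatorname{epi}g$. Then:*

(i) *$A\cap B=C$, and $(A,B)$ is linearly regular with rate $4/\mu$.*

(ii) *If $x\in Y\setminus C$, then $Lx$ lies on the boundary of $C$ in $Y$.*

(iii) *For every descent curve $y$ of $g$ and every $c\in C$,*
$$\|Ly(0)-c\|\le\|y(T)-c\|+g(y(0)).$$

*Proof.* (i) Clearly $A\cap B=C$. Let $(v,t)$ be within distance $\delta$ of both sets, and let $(v',t')$ be its projection onto $B$. Then $\mu\,d(v',C)\le t'\le2\delta$. Hence $d((v,t),C)\le2\delta+2\delta/\mu\le4\delta/\mu$.

(ii) Put $z_k:=(P_AP_B)^kx$ and $g_k:=g(z_k)$. The point $z_k$ minimizes $\|\cdot-z_{k-1}\|^2+g^2$, so
$$z_{k-1}-z_k=g_kq_k\quad\text{for some }q_k\in\partial g(z_k).$$
If $g_k=0$, then $z_{k-1}=z_k$. As $g_0>0$, no $z_k$ lies in $C$. Since $z_k\to Lx$ in norm by (i), assertion (ii) follows.

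(iii) Let $x:=y(0)$. If $x\in C$, Lemma 3.2 with $z$ constant gives $y(T)=x$, and we are done. Otherwise use the notation of (ii). The subgradient inequality gives $g_{k-1}\ge g_k$.

Let $z$ run through the polygon $z_0,z_1,\dots$, covering the $k$th side in time $g_k$ with velocity $-q_k$. If the total time is finite, let $z$ rest at $Lx$ afterwards. On the $k$th side, $z-z_k$ is a nonnegative multiple of $q_k$, so
$$\langle z',z-v\rangle\le\langle q_k,v-z_k\rangle\le g(v)-g_k. \tag{3.2}$$
Moreover $g(z)\le g_{k-1}$ there. Thus (3.1) holds with $\rho=g_{k-1}-g_k$ on that side, and with $\rho=0$ at rest. By Lemma 3.2,
$$\|z(T)-y(T)\|^2\le2\sum_{k\ge1}g_k(g_{k-1}-g_k)\le\sum_{k\ge1}(g_{k-1}^2-g_k^2)\le g_0^2.$$
Finally, (3.2) with $v=c$ shows that $\|z-c\|$ is nonincreasing. Hence $\|Lx-c\|\le\|z(T)-c\|$. □

## 4. Linear Regularity and the Constant 2

For $x\notin C$ with $Lx\ne P_Cx$, put
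$$r:=\frac{\|Lx-P_Cx\|}{d(x,C)},\qquad\varphi:=\text{the angle between }x-P_Cx\text{ and }Lx-P_Cx.$$
Facts 1.1(iii) and (1.1) give $r\le1$ and $\pi/2\le\varphi\le\pi$. We now find, to leading order, how much of this half-ball is excluded by linear regularity.

THEOREM 4.1. *If $(A,B)$ is linearly regular with rate $\kappa$, then*
$$r\le1-\frac{\varphi^2}{(\sqrt{\ln\kappa}+13)^2}.$$

*Proof.* Note that $\kappa\ge1$. Assume $P_Cx=0$ and $\|x\|=1$. Put $\delta_n:=\|x_n-x_{n+1}\|$ and $\eta:=\sqrt{1-r^2}$. By (1.1),
$$\|x_n\|\ge r,\qquad\sum_{n\ge0}\delta_n^2\le\eta^2,\qquad\|x_{n-1}-x_{n+1}\|^2\le\delta_{n-1}^2-\delta_n^2\quad(n\ge2).$$
In particular $\eta>0$. Let $M\ge1$ be the first index with $\delta_M\le\eta/\kappa$. Regularity and Facts 1.1(iv) give $\|x_M-Lx\|\le2\kappa\delta_M\le2\eta$.

If $M\ge3$, the Cauchy–Schwarz inequality and $1-t\le\ln(1/t)$ yield
$$\sum_{n=2}^{M-1}\|x_{n-1}-x_{n+1}\|\le\eta\Big(\sum_{n=2}^{M-1}\Big(1-\frac{\delta_n^2}{\delta_{n-1}^2}\Big)\Big)^{1/2}\le\eta\Big(2\ln\frac{\delta_1}{\delta_{M-1}}\Big)^{1/2}\le\eta\sqrt{2\ln\kappa}.$$
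The left side is the total length of the polygons $x_1,x_3,\dots$ and $x_2,x_4,\dots$, with indices at most $M$. Select the shorter one; if $M\le2$, select the single point $x_1$. The selected polygon begins within $2\eta$ of $x$ and ends within $3\eta$ of $Lx$. Adding two sides, we obtain a polygon from $x$ to $Lx$ of length at most $\eta\ell$, where
$$\ell:=\sqrt{\tfrac12\ln\kappa}+5.$$

Its vertices have norm at least $r$ and its sides have length at most $3\eta$. So all its points have squared norm at least $r^2-\frac94\eta^2\ge1-4\eta^2$. If $\eta<\frac12$, radial projection onto the unit sphere gives
$$\varphi^2(1-4\eta^2)\le\eta^2\ell^2,$$
and for $\eta\ge\frac12$ this inequality is trivial. Since $\ell^2+4\pi^2\le(\ell+4)^2$, we conclude that
$$1-r\ge\frac{\eta^2}2\ge\frac{\varphi^2}{2(\ell+4)^2}\ge\frac{\varphi^2}{(\sqrt{\ln\kappa}+13)^2}.\qquad\square$$

EXAMPLE 4.2. *For every sufficiently large $\kappa$ and every $\varphi\in[\pi/2,\pi]$, there are a plane $A$ and a closed convex cone $B$ in $\mathbb R^3$, linearly regular with rate $\kappa$, and a starting point whose angle is $\varphi$ and for which*
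$$r\ge1-\frac{\varphi^2}{\ln\kappa}-O\Big(\frac{\ln\ln\kappa}{(\ln\kappa)^2}\Big).$$
*The implied constant is absolute.*

*Proof.* Put
$$\omega:=\frac{\ln\kappa-3\ln\ln\kappa}{\varphi},\qquad\alpha:=\arctan\frac1\omega,\qquad\Phi:=\varphi-\alpha,$$
and $u(\psi):=(\cos\psi,\sin\psi)$. On $Y=\mathbb R^2$ define linear functions $h_\theta$ and a sublinear function $g$ by
$$h_\theta(t\,u(\psi)):=e^{-\omega\theta}\,t\sin(\theta+\alpha-\psi),\qquad g:=\max\Big\{0,\max_{0\le\theta\le\Phi}h_\theta\Big\}.$$
Thus $-\nabla h_\theta=e^{-\omega\theta}u(\theta+\alpha+\pi/2)$.

The zero set $C$ of $g$ is the sector $\varphi\le\psi\le\pi+\alpha$. It is the intersection of the half-planes $h_0\le0$ and $h_\Phi\le0$, and its opening is at least $\alpha$. The larger of the distances to these half-planes is therefore at least $\sin(\alpha/2)\,d(\cdot,C)$. Hence
$$g\ge e^{-\omega\varphi}\sin(\alpha/2)\,d(\cdot,C)\ge\frac{e^{-\omega\varphi}}{3\omega}\,d(\cdot,C).$$
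Let $(A,B)$ be the pair that Proposition 3.3 associates with $g/\omega$. It is linearly regular with rate $12\omega^2e^{\omega\varphi}$, which is at most $\kappa$ for large $\kappa$.

Next,
$$\frac{\partial}{\partial\theta}h_\theta(u(\psi))=\frac{e^{-\omega\theta}\sin(\psi-\theta)}{\sin\alpha}.$$
So for $0\le\psi\le\varphi$, the maximum defining $g(t\,u(\psi))$, $t>0$, is attained at $\theta=\min\{\psi,\Phi\}$.

Start at $x:=u(0)$ and follow the spiral $e^{-\theta/\omega}u(\theta)$, $0\le\theta\le\Phi$. Its velocity is a positive multiple of $-\nabla h_\theta$. Then continue in the direction $-\nabla h_\Phi$ to the point
$$c:=e^{-\Phi/\omega}\cos\alpha\;u(\varphi)\in C.$$
Suitably parametrized, this is a descent curve. Since $g(x)=\sin\alpha\le1/\omega$, Proposition 3.3(iii) gives $\|Lx-c\|\le\omega^{-2}$.

The other boundary ray of $C$ has distance at least $\|c\|\sin\alpha>\omega^{-2}$ from $c$. By Proposition 3.3(ii), $Lx$ is therefore a positive multiple of $u(\varphi)$. As $P_Cx=0$, the angle is $\varphi$, and
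$$r\ge\|c\|-\omega^{-2}\ge1-\varphi/\omega-2\omega^{-2}.$$
Inserting the value of $\omega$ finishes the proof. □

COROLLARY 4.3. *Let $\dim X\ge3$. Let $\sigma(\kappa)$ be the supremum of $\|x-Lx\|/d(x,C)$ over all pairs in $X$ that are linearly regular with rate $\kappa$ and all $x\notin C$. Then*
$$\sigma(\kappa)=2-\frac{\pi^2}{\ln\kappa}+O\big((\ln\kappa)^{-3/2}\big)\qquad(\kappa\to\infty).$$

*Proof.* For the lower bound, use Example 4.2 with $\varphi=\pi$, and take the product of both sets with the orthogonal complement of $\mathbb R^3$ in $X$.

For the upper bound, we may assume $Lx\ne P_Cx$. The ratio then equals $(1+r^2-2r\cos\varphi)^{1/2}$, which increases with $r$. Put $\varepsilon:=(\sqrt{\ln\kappa}+13)^{-2}$ and $\psi:=\pi-\varphi$. By Theorem 4.1 we may replace $r$ by $1-\varepsilon\varphi^2\ge0.9$. The ratio is then at most
$$1+r-\frac{2r}{1+r}\sin^2\frac\psi2\le2-\pi^2\varepsilon+2\pi\varepsilon\psi-\frac{\psi^2}{20}\le2-\pi^2\varepsilon+20\pi^2\varepsilon^2.\qquad\square$$

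## 5. Nonexpansive Retractions

THEOREM 5.1. *Let $C\subseteq X$ be nonempty, closed and convex, and suppose its closed affine hull has infinite codimension. Let $D\subseteq X$ be compact, and let $R:C\cup D\to C$ be nonexpansive with $Rc=c$ for $c\in C$. Then for every $\varepsilon>0$ there are a closed hyperplane $A$ and a closed convex set $B$ such that $A\cap B=C$, the pair $(A,B)$ is linearly regular, and*
$$\|Lx-Rx\|\le\varepsilon\quad\text{for all }x\in D.$$

The main work is to construct a convex function with suitable descent curves. We join each point to its image by a path. Then we view points as constant functions on $[0,1]$ and let the values of these functions travel along the paths one after another. This replaces pointwise conditions on the paths by integrated ones, which we are able to satisfy.

PROPOSITION 5.2. *Let $C$ be as in Theorem 5.1, with $0\in C$. Let $p_1,\dots,p_m\in X$ and $r_1,\dots,r_m\in C$ satisfy*
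$$\|r_i-r_j\|\le\|p_i-p_j\|,\qquad\|r_i-c\|\le\|p_i-c\|\quad(c\in C).$$
*For every $\varepsilon>0$ there are a closed hyperplane $Y\supseteq C\cup\{p_1,\dots,p_m\}$ and a compact set $\mathcal H$ of nonconstant continuous affine functions on $Y$ with the following properties. The function*
$$g:=\max\{0,\max_{h\in\mathcal H}h\}$$
*vanishes on $C$, and it has descent curves $y_i:[0,T_i]\to Y$ along which $g>0$ and for which*
$$\|y_i(0)-p_i\|\le\varepsilon,\qquad\|y_i(T_i)-r_i\|\le\varepsilon.$$

*Proof.* Let $Z_0$ be the span of the $p_i$ and $r_i$, and let $X_0$ be the closed span of $Z_0\cup C$. Put
$$Z:=Z_0\oplus\mathbb R^m\oplus\mathbb R^m\oplus\mathbb R,\qquad\tilde p_i:=(p_i,\tfrac\varepsilon2e_i,0,0),$$
where $(e_i)$ is the standard basis of $\mathbb R^m$.

Consider smooth paths $\gamma_i:\mathbb R\to Z$ that equal $\tilde p_i$ on $(-\infty,-1]$ and $r_i$ on $[1,\infty)$. Define
$$F_{ij}(t):=\int_{\mathbb R}\langle\gamma_i'(\tau),\gamma_j(\tau+t)-\gamma_i(\tau)\rangle\,d\tau.$$
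These functions are smooth, and they are sums of contributions from the four summands of $Z$. For any choice of paths,
$$F_{ii}(0)=0,\qquad F_{ii}'(0)=\int\|\gamma_i'\|^2,$$
$$F_{ij}(0)+F_{ji}(0)=\tfrac12\big(\|\tilde p_i-\tilde p_j\|^2-\|r_i-r_j\|^2\big)>0\quad(i\ne j), \tag{5.1}$$
$$\int\langle\gamma_i',c-\gamma_i\rangle=\tfrac12\big(\|\tilde p_i-c\|^2-\|r_i-c\|^2\big)\ge\varepsilon^2/8\quad(c\in C). \tag{5.2}$$
The last line is computed in $X_0\oplus\mathbb R^{2m+1}$.

*Step 1: The paths can be chosen so that $F_{ij}(t)>0$ for all $t>0$ and all $i,j$, and $F_{ij}(0)>0$ for $i\ne j$.*

Begin with paths that run along the segments $[\tilde p_i,r_i]$ and move only during $[0,1]$. Denote their functions by $F^0_{ij}$.

Choose smooth real functions $f_1,f_2$, supported in $[0,1]$, with $\int f_1'f_2=1$. Define $w_j\in\mathbb R^m$ by $\langle e_i,w_j\rangle=-\frac12F^0_{ij}(0)$. Give $\gamma_i$ the third component $f_1e_i+f_2w_i$. This adds $\langle e_i,w_j\rangle-\langle e_j,w_i\rangle$ to $F^0_{ij}(0)$. By (5.1), the new functions $F^1_{ij}$ satisfy
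$$F^1_{ij}(0)=\tfrac12\big(F^0_{ij}(0)+F^0_{ji}(0)\big)>0\quad(i\ne j).$$
Hence there is $\beta>0$ such that $F^1_{ij}(t)\ge-\beta t$ on $[0,1]$ for all $i,j$. The paths still move only during $[0,1]$. So (5.2) with $c=r_j$ gives $F^1_{ij}(t)\ge\varepsilon^2/8$ for $t\ge1$.

Now let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi'<0$ on $(0,1)$. Give every $\gamma_i$ the fourth component $\lambda\chi$. This adds $\lambda^2\Psi$ to each $F^1_{ij}$, where
$$\Psi(t)=\int_{\mathbb R}\chi'(\tau)\chi(\tau+t)\,d\tau=\int_0^1|\chi'(\tau)|\big(\chi(t-\tau)-\chi(t+\tau)\big)\,d\tau.$$
The function $\Psi$ is nonnegative on $[0,\infty)$ and positive on $(0,1]$. Also $\Psi(0)=0$ and $\Psi'(0)=\int\chi'^2>0$. For large $\lambda$ we therefore have $\lambda^2\Psi(t)>\beta t$ on $(0,1]$. This completes Step 1.

*Step 2: From paths to curves in $X$.*

View $Z$ as the constant functions in $L_2([0,1];Z)$. The orthogonal complement of $Z_0$ in $L_2([0,1];Z)$ is separable, so we may identify it with a proper closed subspace of the infinite-dimensional space $X_0^\perp$. Then $X_0$ and $L_2([0,1];Z)$ lie in a closed hyperplane $Y$ of $X$.

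For small $\delta>0$ and $\delta\le s\le1-\delta$, define $y_i(s)\in L_2([0,1];Z)$ by
$$y_i(s)(\xi):=\gamma_i\Big(\frac{s-\xi}{\delta}\Big)\qquad(0\le\xi\le1).$$
The curves $y_i$ are smooth. Outside intervals of length $2\delta$, the functions $y_i(\delta)$ and $y_i(1-\delta)$ equal $\tilde p_i$ and $r_i$, respectively. Fix $\delta$ so small that
$$\|y_i(\delta)-p_i\|\le\varepsilon,\qquad\|y_i(1-\delta)-r_i\|\le\varepsilon.$$

The function $y_i'(s)$ is supported in $[s-\delta,s+\delta]\subseteq[0,1]$. Substituting $\tau=(s-\xi)/\delta$, we find that $v_i:=\|y_i'(s)\|^2=F_{ii}'(0)/\delta$ is a positive constant, and that
$$\langle y_i'(s),y_j(t)-y_i(s)\rangle=F_{ij}\Big(\frac{t-s}\delta\Big),\qquad\langle y_i'(s),c-y_i(s)\rangle\ge\frac{\varepsilon^2}8\quad(c\in C). \tag{5.3}$$
The second relation is (5.2); only the component of $c$ in $Z_0$ contributes to either inner product.

*Step 3: The convex function.*

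Put $G_{ij}(t):=F_{ij}(t/\delta)/v_i$ and $E_\omega(t):=(1-e^{-\omega t})/\omega$. We claim that, for all large $\omega$,
$$G_{ij}\ge E_\omega\quad\text{on }[-1,1]. \tag{5.4}$$
We have $G_{ij}(0)>0$ for $i\ne j$. Also $G_{ii}(t)=t+O(t^2)$, while $E_\omega(t)=t-\omega t^2/2+O(t^3)$. So for some $\omega_0$, inequality (5.4) holds on an interval $[-t_0,t_0]$ with $0<t_0<1$. It persists there for $\omega\ge\omega_0$, because $E_\omega(t)=\int_0^te^{-\omega\tau}d\tau$ is nonincreasing in $\omega$ for either sign of $t$.

On $[t_0,1]$ we have $E_\omega\le1/\omega$, and $G_{ij}$ has a positive minimum by Step 1. On $[-1,-t_0]$ we have $E_\omega\to-\infty$ uniformly as $\omega\to\infty$. This proves (5.4).

Fix such an $\omega$ with $\omega\varepsilon^2/8\ge\max_iv_i$. Let $\mathcal H$ consist of the functions
$$h_{i,s}(y):=e^{-\omega s}\Big(1-\frac\omega{v_i}\langle y_i'(s),y-y_i(s)\rangle\Big)\qquad(1\le i\le m,\ \delta\le s\le1-\delta).$$
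This set is compact. By (5.3), $h_{i,s}\le0$ on $C$, so $g$ vanishes on $C$. By (5.3) and (5.4),
$$h_{i,s}(y_j(t))=e^{-\omega s}\big(1-\omega G_{ij}(t-s)\big)\le e^{-\omega t}=h_{j,t}(y_j(t)).$$
Thus $g(y_j(t))=e^{-\omega t}>0$, and
$$\nabla h_{j,t}=-\frac{\omega e^{-\omega t}}{v_j}\,y_j'(t)\in\partial g(y_j(t)).$$
The change of time $d\tau=(v_j/\omega)e^{\omega t}dt$ turns $y_j$ into a descent curve. □

*Proof of Theorem 5.1.* Translate so that $0\in C$. Let $p_1,\dots,p_m$ be an $\varepsilon$-net in $D$, and apply Proposition 5.2 with $r_i:=Rp_i$.

For small $\mu>0$, the function $\tilde g:=\max\{g,\mu\,d(\cdot,C)\}$ agrees with $g$ along the curves $y_i$. As $\tilde g\ge g$, they are descent curves of $\tilde g$. The zero set of $\tilde g$ is exactly $C$.

Write $X=Y\times\mathbb R$, and apply Proposition 3.3 to a small positive multiple of $\tilde g$ that is at most $\varepsilon$ at each $y_i(0)$. We obtain a linearly regular pair with intersection $C$ and $\|Ly_i(0)-r_i\|\le2\varepsilon$. Since $L$ and $R$ are nonexpansive, $\|Lp_i-r_i\|\le3\varepsilon$, and then $\|Lx-Rx\|\le5\varepsilon$ on $D$. As $\varepsilon$ was arbitrary, the theorem follows. □

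THEOREM 5.3. *Let $X\ne\{0\}$, and let $\mathcal L$ be the closure, for uniform convergence on compact sets, of the set of limit maps of intersecting pairs in $X$. Then $\mathcal L$ is the set of all nonexpansive retractions of $X$ if and only if $\dim X=\infty$. In that case, the limit maps of linearly regular pairs with $A$ a hyperplane are dense in $\mathcal L$.*

*Proof.* Every $R\in\mathcal L$ is nonexpansive. It is idempotent because, for each limit map $L$,
$$\|RRx-Rx\|\le\|RRx-LRx\|+2\|Lx-Rx\|.$$

Let $\dim X=\infty$, and let $R$ be a nonexpansive retraction. As all maps involved are nonexpansive, it suffices to approximate $R$ on a finite set $D$. The set $C:=\operatorname{conv}R(D)$ is finite-dimensional and is fixed pointwise by $R$. So Theorem 5.1 applies.

Now let $X=\mathbb R^n$. If $x\notin C$, then $Lx\notin\operatorname{int}C$. Indeed, either no iterate lies in $C$, or the first one that does is a boundary point of $A$ or of $B$.

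Consider the fold $R(\xi_1,\dots,\xi_n):=(|\xi_1|,\xi_2,\dots,\xi_n)$. Let $D$ consist of $-e_1$ and the vertices of a simplex in $\{\xi_1\ge0\}$ having $e_1$ in its interior. If a limit map $L$ is close enough to $R$ on $D$, then its convex range $C$ contains a fixed ball about $e_1$, and $L(-e_1)$ is interior to that ball. This forces $-e_1\in C$ and $L(-e_1)=-e_1$, a contradiction. Hence $R\notin\mathcal L$. □

REMARKS 5.4.

- In $\ell_2$, limit maps approximate the modulus $x\mapsto(|x_k|)_k$, and also the map that sorts the first $n$ coordinates. Both are nonexpansive retractions.
- Polyhedra with $\operatorname{int}(A\cap B)\ne\emptyset$ also give a dense set of limit maps when $\dim X=\infty$. In the proof of Theorem 5.1, finitely many steps bring each $p_i$ close to $r_i$. These steps do not change if we replace $B$ by the intersection of the supporting half-spaces they use, and $A$ by $Y\times(-\infty,\eta]$ with $\eta=0$. They change little for small $\eta>0$, and then the intersection has interior. By Facts 1.1(iii), later steps stay close to $r_i$. So the interiority condition of [2, Corollary 4.5] does not shrink the closure either.
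- We assert approximation only. We do not determine which retractions are exactly equal to limit maps.

## 6. Finitely Many Half-Spaces

Let $H_1,\dots,H_N$ be closed half-spaces with a common point; repetitions are allowed. The product space form of von Neumann's algorithm is the iteration
$$a\longmapsto \hat a:=\frac1N\sum_{i=1}^NP_{H_i}a. \tag{6.1}$$
The iterates converge weakly to a common point [2, Theorem 6.2]. They stay in a finite-dimensional affine subspace, so they converge in norm. Denote the limit map, which is nonexpansive, by $L'$.

LEMMA 6.1. *Let $g=\max\{0,\max_{h\in\mathcal H}h\}$, where $\mathcal H$ is a compact set of nonconstant continuous affine functions on a Hilbert space $Y$. Let $y_i:[0,T_i]\to Y$ be finitely many descent curves of $g$, and let $S$ be a finite nonempty set of zeros of $g$. For every $\varepsilon>0$ there are closed half-spaces $H_1,\dots,H_N\supseteq S$ such that*
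$$\|L'y_i(0)-c\|\le\|y_i(T_i)-c\|+\varepsilon\quad\text{for all }i\text{ and all }c\in S.$$

*Proof.* Take a closed ball $U$, centred in $S$, that contains $S$ and all $y_i(0)$. Let $\beta\ge1$ bound $g$ on $U$ and bound $\|\nabla h\|$ for $h\in\mathcal H$. Given $0<\eta<1$, choose $h_1,\dots,h_q\in\mathcal H$ with
$$\max\{0,h_1,\dots,h_q\}\ge g-\eta\quad\text{on }U.$$
List the half-space $\{h_k\le l\eta\}$ exactly $M^l$ times, for $1\le k\le q$ and all integers $0\le l\le\beta/\eta$. Add $N_0$ copies of a half-space containing $U$. The integers $M\ge2$ and $N_0$ will be chosen below.

Iterates starting in $U$ remain there. For $a\in U$,
$$\hat a=a-\frac1N\sum_kw_k\nabla h_k,\qquad w_k:=\|\nabla h_k\|^{-2}\sum_lM^l\,(h_k(a)-l\eta)^+.$$
Suppose $t:=\max_kh_k(a)>0$; otherwise the iteration has stopped. Then $\hat a=a-\lambda\nabla\bar h$, where
$$\lambda:=\frac1N\sum_kw_k,\qquad\bar h:=\frac{\sum_kw_kh_k}{\sum_kw_k}\le g.$$

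*Claim:* If $M$ is large, then $\bar h(a)\ge t-3\eta$ for all such $a$.

Only indices with $h_k(a)>0$ carry weight, so we may assume $t>3\eta$. Choose $l$ with $t-2\eta<l\eta\le t-\eta$. Some $w_k$ is at least $\beta^{-2}\eta M^l$. On the other hand, $h_k(a)\le l\eta$ implies $w_k\le2\beta\|\nabla h_k\|^{-2}M^{l-1}$. For large $M$, independently of $a$, the latter indices carry at most the fraction $\eta/\beta$ of the total weight. Hence $\bar h(a)\ge(1-\eta/\beta)l\eta\ge t-3\eta$, as claimed.

Choose $N_0$ so large that all steps in $U$ have length at most $\eta/\beta$. The function $g-\bar h$ is $2\beta$-Lipschitz and is at most $4\eta$ at $a$. It is therefore at most $6\eta$ on $[a,\hat a]$.

Let $z$ run through the iterates of $y_i(0)$, covering each segment $[a,\hat a]$ in time $\lambda$. On such a segment,
$$\langle z',z-v\rangle=\bar h(v)-\bar h(z)\le g(v)-g(z)+6\eta.$$
If the total time is finite, let $z$ rest at the limit. There $g\le\eta$, so (3.1) holds throughout with $\rho=6\eta$. Lemma 3.2 gives $\|z(T_i)-y_i(T_i)\|^2\le12\eta T_i$.

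Finally, averaging (1.1) and using the convexity of $\|\cdot\|^2$ shows that $\langle a-\hat a,\hat a-c\rangle\ge0$ for $c\in S$. So $\|z-c\|$ is nonincreasing, and the lemma follows for small $\eta$. □

THEOREM 6.2. *Let $\varepsilon>0$.*

(i) *If $\dim X=\infty$, $R$ is a nonexpansive retraction of $X$ and $D\subseteq X$ is compact, then there are finitely many closed half-spaces with a common point such that $\|L'x-Rx\|\le\varepsilon$ on $D$.*

(ii) *In $\mathbb R^2$ there are finitely many closed half-planes containing $0$, and a unit vector $x$, such that $\|x-L'x\|\ge2-\varepsilon$.*

(iii) *For some $n$ there are a two-dimensional affine subspace $A\subseteq\mathbb R^n$ that meets $B:=\mathbb R^n_+$, and a point $x\in A\setminus B$, such that $\|x-Lx\|\ge(2-\varepsilon)\,d(x,A\cap B)$.*

*Proof.* (i) As in Theorem 5.3, we may assume that $D$ is finite. Put $C:=\operatorname{conv}R(D)$ and translate so that $0\in C$. Apply Proposition 5.2, and then Lemma 6.1 with $S=R(D)$, both with $\varepsilon/3$. Extend the half-spaces from $Y$ to $X=Y\times\mathbb R$ by taking products with $\mathbb R$.

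(ii) Apply Lemma 6.1 to the function and curve of Example 4.2, with $\varphi=\pi$, $\kappa$ large and $S=\{0,c\}$.

(iii) Assume $\varepsilon<1$, and write the half-planes of (ii) as $\langle t_i,y\rangle\le\beta_i$, with $\|t_i\|=1$ and $1\le i\le N$. Choose $t_{N+1},t_{N+2}\in\mathbb R^2$ with $\sum_{i=1}^{N+2}t_it_i^{\mathsf T}=N\,\mathrm{Id}$, and put $\beta_i:=\|t_i\|$ for these two indices. Then
$$Jy:=N^{-1/2}\big(\beta_i-\langle t_i,y\rangle\big)_{i=1}^{N+2}$$
is an affine isometry. Let $A:=J(\mathbb R^2)$, so that $J0\in A\cap B$. For $\|y\|\le1$,
$$P_AP_BJy=J\Big(y-\frac1N\sum_{i=1}^N(\langle t_i,y\rangle-\beta_i)^+\,t_i\Big),$$
which is the image under $J$ of the step (6.1). The iterates in (ii) stay in the unit disc, so (iii) follows. □

Thus the constant 2 is optimal for the moment problem of [2, Section 5] as well, even when the Hilbert lattice is finite-dimensional.
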